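# Regularity Lemmas for Node Popularity Models: Two Partitions Remove the Tower

Claude

*Autonomous unpublished manuscript*

## Abstract

Block models are routinely fitted to networks that none of them generated. For six standard models, we determine how many communities are needed, in the worst case, to fit an $n$-node network with weights in $[0,1]$ so that the cut norms of the residual blocks sum to at most $\varepsilon n^2$. For constant blocks the answer is known to be a tower of twos of height $\Theta(\varepsilon^{-2})$. We prove that degree correction does not lower this order, even with separate row and column partitions. For rank-one blocks on a single partition, which is the popularity adjusted block model, the height is $\Theta(\varepsilon^{-2/3})$. For rank-one blocks on two partitions, which is the two-way node popularity model, the tower disappears and the answer is $2^{\Theta(\varepsilon^{-2})}$. The tower lower bounds hold for simple undirected graphs. If only the cut norm of the whole residual must be small, the logarithm of the number of communities needed by the two-way model has order $\log(1/\varepsilon)$, $\varepsilon^{-1}$ or $\varepsilon^{-2}$, according as the popularities are real, nonnegative or in $[0,1]$.

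## 1. Introduction

A block model sorts the nodes of a network into communities and gives each pair of communities a simple connection pattern. In the stochastic block model (SBM) the pattern is a constant. The degree-corrected block model (DCBM) of Karrer and Newman (2011) multiplies it by node weights. Rohe et al. (2016) adapt both to directed networks by partitioning rows and columns separately (ScBM and DC-ScBM). The popularity adjusted block model (PABM) of Sengupta and Chen (2018) keeps one partition and allows any block of rank one. The two-way node popularity model (TNPM) of Jing et al. (2024) combines rank-one blocks with two partitions.

Guarantees for popularity models typically assume that the model generated the data (Noroozi et al., 2021; Jing et al., 2024; Yuan et al., 2025; Dreveton et al., 2025). Their motivation, however, is that simpler models fit observed networks poorly. This raises a basic question: *how many communities does each model need to fit an arbitrary network?*

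For constant blocks this is the subject of the regularity lemma of Szemerédi (1978). Gowers (1997) showed that a tower-type number of parts is necessary; see also Conlon and Fox (2012) and Moshkovitz and Shapira (2016). In the formulation of Lovász and Szegedy (2007), which we use, Fox and Lovász (2017) proved that the height of the tower is $\Theta(\varepsilon^{-2})$. Exponential bounds are available if the blocks need not form a grid (Duke et al., 1995), or if errors may cancel across blocks (Frieze and Kannan, 1999). Alon et al. (2010) prove a degree-weighted regularity lemma, and Bodwin and Vempala (2022) derive regularity lemmas from matrix decompositions. Garbe and Hladký (2024) show that a tower is needed even to make the degrees inside the blocks nearly constant.

Popularity models make the complementary relaxation: they leave these degrees free and ask only that the remainder be quasirandom. The known lower bounds do not cover this case. Our answers are as follows.

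| Blocks | One partition | Two partitions |
|---|---|---|
| constant | tower of height $\Theta(\varepsilon^{-2})$ | tower of height $\Theta(\varepsilon^{-2})$ |
| degree-corrected | tower of height $\Theta(\varepsilon^{-2})$ | tower of height $\Theta(\varepsilon^{-2})$ |
| rank one | **tower of height $\Theta(\varepsilon^{-2/3})$** | **$2^{\Theta(\varepsilon^{-2})}$** |

The first row is due to Fox and Lovász. The contributions of this paper are the following.

- We find the order of the tower height for the PABM. The upper bound uses communities of very different sizes. The lower bound rests on a test by $2\times2$ minors.
- We show that the TNPM is the only one of the six models that avoids a tower, and we find the order of its exponent.
- We extend the Fox–Lovász theorem to degree-corrected blocks, with a short self-contained proof.
- In the weaker Frieze–Kannan sense, we show that nonnegative popularities need $2^{\Theta(1/\varepsilon)}$ communities and real popularities need only polynomially many.

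Section 2 defines the models and the measures of fit. Section 3 gives three constructions, and Section 4 states the results. The proofs are in Appendices A–C.

## 2. Block Models and Measures of Fit

Let $A\in[0,1]^{n\times m}$ be an adjacency matrix. Let $\mathcal N$ be a partition of the rows into $K$ out-communities, with labels $c_i$. Let $\mathcal M$ be a partition of the columns into $L$ in-communities, with labels $z_j$. The models with two partitions are
$$
\text{ScBM: } P_{ij}=B_{c_iz_j},\qquad \text{DC-ScBM: } P_{ij}=\theta_i\tilde\theta_jB_{c_iz_j},\qquad \text{TNPM: } P_{ij}=\Lambda_{iz_j}\tilde\Lambda_{jc_i}.
$$
Requiring $n=m$ and $\mathcal N=\mathcal M$ gives the SBM, the DCBM and the PABM. The entries of $\Lambda$ and $\tilde\Lambda$ are the *popularities*. Unless stated otherwise, all parameters are arbitrary real numbers. Thus $P$ is a TNPM exactly when each block $P_{ST}$, for $S\in\mathcal N$ and $T\in\mathcal M$, has rank at most one.

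Write $\langle M,Z\rangle=(nm)^{-1}\sum_{i,j}M_{ij}Z_{ij}$ and $\|M\|_2^2=\langle M,M\rangle$. Let
$$\|M\|_\square=\max\{\phi^TM\psi:\ \|\phi\|_\infty,\|\psi\|_\infty\le1\}.$$
This is within a factor of 4 of the largest absolute sum of a submatrix. Define
$$
\|M\|_{\mathcal N,\mathcal M}=\frac1{nm}\sum_{S\in\mathcal N}\sum_{T\in\mathcal M}\|M_{ST}\|_\square,\qquad \|M\|_\circ=\frac{\|M\|_\square}{nm}\le\|M\|_{\mathcal N,\mathcal M}.
$$
We call $\|A-P\|_{\mathcal N,\mathcal M}$ the *blockwise error* and $\|A-P\|_\circ$ the *global error*. A small blockwise error means that, for most pairs of communities, $P$ predicts the total weight between all their subsets. Both errors are on the dense scale $nm$.

Equivalently, $\|M\|_{\mathcal N,\mathcal M}=\max_Z\langle M,Z\rangle$, where every block of $Z$ is an outer product $\phi_{ST}\psi_{ST}^T$ of sign vectors. We call a maximizer a *witness*. Unlike the least squares loss, the blockwise error is insensitive to edge noise.

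**Lemma 1.** *Let $\Xi$ have independent centered sub-Gaussian entries with variance proxy $\sigma^2$. With probability at least $1-e^{-t}$, all partitions with at most $K$ and $L$ parts satisfy*
$$\|\Xi\|_{\mathcal N,\mathcal M}^2\le\frac{2\sigma^2}{nm}\,(nL+mK+n\log K+m\log L+t).$$

*Proof.* Each $\langle\Xi,Z\rangle$ has variance proxy $\sigma^2/(nm)$, and there are at most $K^nL^m2^{nL+mK}$ matrices $Z$. Take a union bound. ∎

For a model $\mathsf M$, let $K_{\mathsf M}(\varepsilon)$ be the least $K$ with the following property: every square matrix with entries in $[0,1]$ has a fit in $\mathsf M$ with blockwise error at most $\varepsilon$ and at most $K$ communities on each side.

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. Let $\log^*K$ be the least $h$ with $\operatorname{tow}(h)\ge K$. Throughout, $0<\varepsilon<1$, and $\asymp$ denotes equality up to absolute constant factors for all sufficiently small $\varepsilon$. The orthogonal projection that averages a vector over the parts of $\mathcal P$ is $\Pi_{\mathcal P}$, and $A_{\mathcal P}=\Pi_{\mathcal P}A\Pi_{\mathcal P}$.

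## 3. Methodology

### 3.1 One-Sided Splitting

The tower in Szemerédi's proof comes from feedback: new row parts force new column parts, which force new row parts. In the TNPM the column side of a witness can be absorbed into $\tilde\Lambda$, so only the rows need splitting.

**Algorithm 1.** Input: $A$, $\varepsilon$ and any column partition $\mathcal M$ with $L$ parts.

1. Start with the trivial partition $\mathcal N$.
2. While $\|A-\Pi_{\mathcal N}A\|_{\mathcal N,\mathcal M}>\varepsilon$, take a witness and split each $S\in\mathcal N$ according to its $L$ sign vectors $\phi_{ST}$.
3. Return $P=\Pi_{\mathcal N}A$.

### 3.2 Staggered Refinement

With one partition the feedback returns, but it can be confined to a small share of the blocks. We divide the nodes into $H$ groups and partition each group far more finely than the previous one. One-sided splitting handles every pair of distinct groups. The pairs of nodes within a group form a fraction $1/H$ of the matrix, and their average error is $O(H^{-1/2})$. This gives the rate $H^{-3/2}$.

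**Algorithm 2.** Input: a square matrix $A$ and $\varepsilon$. Put $H=\lceil\varepsilon^{-2/3}\rceil$ and let $\mathcal P_1$ be trivial. Write $k_h=|\mathcal P_h|$ and $\Pi_h=\Pi_{\mathcal P_h}$.

1. For $h=1,\dots,H$, obtain $\mathcal P_{h+1}$ from $\mathcal P_h$ in two stages.
   - (a) Take a witness $Z_h$ for $\delta_h=\|A-A_{\mathcal P_h}\|_{\mathcal P_h,\mathcal P_h}$. Split each part according to its $2k_h$ row and column sign vectors.
   - (b) While the current partition $\mathcal P$ has $\|B-\Pi_{\mathcal P}B\|_{\mathcal P,\mathcal P_g}>\varepsilon/4$ for some $g\le h$ and $B\in\{A,A^T\}$, split $\mathcal P$ as in Algorithm 1.
2. Put $\eta=\varepsilon/(2Hk_H)^2$ and $\mathcal R=\mathcal P_H$. While $\|A-A_{\mathcal R}\|_\circ>\eta$, split every part of $\mathcal R$ according to two sign vectors attaining this norm.
3. Divide each part of $\mathcal R$ into $H$ equal pieces, leaving over fewer than $H$ nodes. Let $U_h$ be the union of the $h$-th pieces. The communities are the sets $S\cap U_h$ with $S\in\mathcal P_h$, together with the leftover nodes as singletons.
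4. On $U_h\times U_g$, let $P$ equal $\Pi_hA_{\mathcal R}$ if $h>g$, $A_{\mathcal R}\Pi_g$ if $h<g$, and $A_{\mathcal P_h}$ if $h=g$. On the rows and columns of leftover nodes, let $P=A$.

### 3.3 Random Rank-One Filling

In the global error, different blocks may cancel. We first find a matrix $Q$ close to $A$ that is the mean of a random rank-one matrix $fg^T$. We then fill each block with the restriction of an independent copy of $fg^T$. Appendix A.3 gives one such representation with real factors and one with nonnegative factors.

## 4. Approximation Results

### 4.1 Rank-One Blocks on Two Partitions

**Theorem 1.**

*(i) For every $A\in[0,1]^{n\times m}$ and every column partition with $L$ parts, Algorithm 1 returns a TNPM with popularities in $[0,1]$, at most $2^{L/(4\varepsilon^2)}$ out-communities, and blockwise error at most $\varepsilon$.*

*(ii) $\log K_{\mathrm{TNPM}}(\varepsilon)\asymp\varepsilon^{-2}$.*

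**Remark 1.** Part (i) is a standard energy increment, close in spirit to Duke et al. (1995). It applies to any prescribed in-communities, so a small blockwise error alone does not show that they are meaningful. Part (ii) says that free use of both popularity matrices and both partitions gains at most a constant factor in the exponent.

### 4.2 Rank-One Blocks on One Partition

This is our main result.

**Theorem 2.**

*(i) For every $A\in[0,1]^{n\times n}$, Algorithm 2 returns a PABM with entries in $[0,1]$ and blockwise error at most $\varepsilon$. It is symmetric if $A$ is. Its number $K$ of communities satisfies*
$$\log^*K\le\lceil\varepsilon^{-2/3}\rceil+1+\log^*(70/\varepsilon^2).$$

*(ii) There is an absolute constant $c>0$ such that, for every integer $H\ge1$, some simple undirected graph has blockwise error at least $cH^{-3/2}$ against every PABM with at most $\operatorname{tow}(H)$ communities.*

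*Consequently, $\log^*K_{\mathrm{PABM}}(\varepsilon)\asymp\varepsilon^{-2/3}$.*

**Remark 2.** The lower bound allows arbitrary community sizes and signed, asymmetric popularities. By Theorem 1, a TNPM with $2^{O(H^3)}$ communities fits the same graph better than every PABM with $\operatorname{tow}(H)$ communities. The second partition therefore matters even when the network is undirected. The constant $c$ in our proof is very small, so the statement is of asymptotic interest.

### 4.3 Degree-Corrected Blocks

**Theorem 3.** *There is an absolute constant $c>0$ such that the graph of Theorem 2(ii) can be chosen to have, in addition, blockwise error at least $cH^{-1/2}$ against every DC-ScBM with at most $\operatorname{tow}(H)$ communities on each side. Consequently, $\log^*K_{\mathsf M}(\varepsilon)\asymp\varepsilon^{-2}$ for the SBM, the ScBM, the DCBM and the DC-ScBM.*

**Remark 3.** The case of constant blocks is the theorem of Fox and Lovász (2017). Our graph takes nested partitions with products of random signs from Gowers (1997), and increments of size $H^{-1/2}$ from Fox and Lovász. The analysis is different. It records the level at which two random members of a community separate, and tests $2\times2$ minors at that level.

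### 4.4 Global Fit

For $D\subset\mathbb R$, define $K^\circ_D(\varepsilon)$ in the same way as $K_{\mathrm{TNPM}}(\varepsilon)$, but with the global error and with popularities in $D$.

**Theorem 4.** *We have*
$$\log K^\circ_{\mathbb R}(\varepsilon)\asymp\log(1/\varepsilon),\qquad\log K^\circ_{[0,\infty)}(\varepsilon)\asymp\varepsilon^{-1},\qquad\log K^\circ_{[0,1]}(\varepsilon)\asymp\varepsilon^{-2}.$$
*Moreover, let $A\in[0,1]^{n\times m}$, and fix any two partitions in which each part holds at most a fraction $\kappa$ of its side. On these partitions, global error at most $\varepsilon$ is attainable with real popularities if $\kappa\le\varepsilon^8/512$, and with nonnegative popularities if $\kappa\le e^{-520/\varepsilon}$.*

**Remark 4.** Constant blocks need $2^{\Theta(\varepsilon^{-2})}$ parts for a global fit (Frieze and Kannan, 1999; Conlon and Fox, 2012). Theorem 4 improves on this by letting fitted means leave $[0,1]$, which the weighted setting of Jing et al. (2024) permits.

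## Appendix A. Upper Bounds

### A.1 Proof of Theorem 1(i)

Suppose that a step turns $\mathcal N$ into $\mathcal N'$ using the witness $Z$. Then $Z=\Pi_{\mathcal N'}Z$ and $\|Z\|_2=1$, so
$$\varepsilon<\langle A-\Pi_{\mathcal N}A,Z\rangle=\langle\Pi_{\mathcal N'}A-\Pi_{\mathcal N}A,Z\rangle\le\|\Pi_{\mathcal N'}A-\Pi_{\mathcal N}A\|_2.\tag{1}$$
The successive differences are orthogonal. Their squared norms sum to at most the average column variance of $A$, which is at most $1/4$. There are thus at most $1/(4\varepsilon^2)$ steps, and each multiplies the number of parts by at most $2^L$. The output has identical rows within each part, so it is a TNPM with $\Lambda\equiv1$. ∎

### A.2 Proof of Theorem 2(i)

Every block of $P$ has identical rows or identical columns, and hence rank at most one. The range and the symmetry of $P$ are clear from Step 4.

*Error.* The matrix $Z_h$ is constant on the blocks of $\mathcal P_{h+1}$. As in (1), $\delta_h\le\|A_{\mathcal P_{h+1}}-A_{\mathcal P_h}\|_2$. By orthogonality,
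$$\sum_{h=1}^H\delta_h^2\le\tfrac14.\tag{2}$$

Let $M^{hg}$ be $A-\Pi_hA$, $A-A\Pi_g$ or $A-A_{\mathcal P_h}$ when $h>g$, $h<g$ or $h=g$, respectively. Then $\|M^{hg}\|_{\mathcal P_h,\mathcal P_g}$ is at most $\varepsilon/4$ for $h\ne g$, by Step 1(b), and equals $\delta_h$ for $h=g$. Since $\mathcal R$ refines $\mathcal P_1,\dots,\mathcal P_H$, we have on $U_h\times U_g$
$$A-P=(A-A_{\mathcal R})+\Pi_{\mathcal R}M^{hg}\Pi_{\mathcal R}.$$

At most $(Hk_H)^2$ blocks avoid the leftover nodes. The first term therefore contributes at most $(Hk_H)^2\eta=\varepsilon/4$ to the blockwise error.

For the second term, let $\phi$ be bounded by one and supported on $S\cap U_h$, where $S\in\mathcal P_h$. Then $\Pi_{\mathcal R}\phi$ is supported on $S$ and bounded by $1/H$. The same holds for columns. Hence the second term has cut norm at most $H^{-2}\|M^{hg}_{ST}\|_\square$ on $(S\cap U_h)\times(T\cap U_g)$.

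By (2) and Cauchy–Schwarz, the blockwise error is at most
$$\frac\varepsilon4+\frac\varepsilon4+H^{-2}\sum_{h=1}^H\delta_h\le\frac\varepsilon2+\frac{H^{-3/2}}2\le\varepsilon.$$

*Size.* By (1), each split in Step 1(b) increases $\|\Pi_{\mathcal P}A\|_2^2+\|\Pi_{\mathcal P}A^T\|_2^2\in[0,2]$ by at least $\varepsilon^2/16$. Therefore
$$k_{h+1}\le k_h4^{k_h}2^{32k_h/\varepsilon^2}\le2^{35k_h/\varepsilon^2}.$$
With $u_h=70k_h/\varepsilon^2\ge70$, this gives $u_{h+1}\le u_h2^{u_h/2}\le2^{u_h}$.

Likewise, each split in Step 2 increases $\|A_{\mathcal R}\|_2^2$ by at least $\eta^2$, so there are at most $\eta^{-2}\le u_H^4$ of them. It follows that
$$K\le2H|\mathcal R|\le u_H4^{u_H^4}\le2^{2^{u_H}}.$$
Since $u_1=70/\varepsilon^2$, the bound on $\log^*K$ follows. ∎

Running only Step 1(a) for $\lceil\varepsilon^{-2}\rceil$ rounds gives some $\delta_h\le\varepsilon$, by (2). This is Szemerédi's argument, and it supplies the upper bounds in Theorem 3.

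### A.3 Upper Bounds in Theorem 4

The case $D=[0,1]$ follows from Theorem 1(i). For the other two cases, the approximation step below is a penalized form of the boosting argument of Trevisan et al. (2009). The expansion of the exponential is in the spirit of random feature maps (Kar and Karnick, 2012; Choromanski et al., 2021).

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\circ$. Its unit ball is the convex hull of the outer products of sign vectors. So if $\|\Theta\|_*\le\lambda$, then $\Theta=\lambda\,\mathbb E\phi\psi^T$ for some random sign vectors $\phi,\psi$. Multiplying both by a common random sign makes them centered.

*Real factors.* Let $Q$ minimize $\frac12\|A-Q\|_2^2+\frac\varepsilon2\|Q\|_*$. The optimality condition gives $\|A-Q\|_\circ\le\varepsilon/2$, and comparison with zero gives $\|Q\|_*\le1/\varepsilon$. Thus $Q=\mathbb Efg^T$ with $|f_ig_j|\le1/\varepsilon$.

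*Nonnegative factors.* Let $\Theta$ minimize
$$\frac1{nm}\sum_{i,j}\big(e^{\Theta_{ij}}-A_{ij}\Theta_{ij}\big)+\frac\varepsilon2\|\Theta\|_*.$$
The first term is nonnegative and equals one at zero. So a minimizer exists, and $\|\Theta\|_*\le\lambda:=2/\varepsilon$. For $Q_{ij}=e^{\Theta_{ij}}$, optimality again gives $\|A-Q\|_\circ\le\varepsilon/2$.

Take independent copies $(\phi^t,\psi^t)$ of the centered pair representing $\Theta$, and an independent $N\sim\mathrm{Poisson}(\lambda)$. Put
$$f_i=\prod_{t\le N}(1+\phi_i^t),\qquad g_j=\prod_{t\le N}(1+\psi_j^t).$$
Then $f,g\ge0$ and $\mathbb Ef_ig_j=\mathbb E(1+\Theta_{ij}/\lambda)^N=Q_{ij}$. Also $\mathbb E(f_ig_j)^4\le\mathbb E\,256^N=e^{510/\varepsilon}$.

*Filling.* In either case let $b=\max_{i,j}\mathbb E(f_ig_j)^4$. Form $P$ as in Section 3.3 and put $M=P-Q$. Bounding the top singular value by the Schatten 4-norm gives
$$\|M\|_\circ^4\le\frac1{n^2m^2}\sum_{i,i',j,j'}M_{ij}M_{ij'}M_{i'j}M_{i'j'}.$$
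If $c_i\ne c_{i'}$ and $z_j\ne z_{j'}$, the four factors are independent and centered. The remaining terms form a fraction at most $2\kappa$, and each has expectation at most $16b$ by Hölder's inequality. Hence $\mathbb E\|M\|_\circ^4\le32\kappa b$, which is at most $(\varepsilon/2)^4$ under the stated conditions on $\kappa$. Some realization therefore has $\|A-P\|_\circ\le\varepsilon$.

If $n,m\ge1/\kappa$, suitable partitions exist with at most $3/\kappa$ parts. Otherwise, splitting the shorter side into singletons fits $A$ exactly. ∎

## Appendix B. Tower Lower Bounds

### B.1 A Test by Minors

Fix partitions $\mathcal N$ and $\mathcal M$. Draw a row $x$ and a column $y$ independently and uniformly, and let $S$ and $T$ be their parts. Draw $x'$ uniformly from $S$. Independently, draw $y'$ under one of two schemes:

- **(a)** uniformly from $T$;
- **(b)** uniformly from all columns.

Under either scheme the quadruple is *admissible*, meaning that each of the four nodes is uniform and $(x,x')$ is independent of $(y,y')$.

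**Lemma 2.** *Let $A$ have entries in $[0,1]$. Let $P$ be a TNPM under scheme (a), or a DC-ScBM under scheme (b). Let $\Phi(x,x')$ and $\Psi(y,y')$ take values in $[-1,1]$; both may depend on $(S,T)$. If $\Phi(x',x)=-\Phi(x,x')$, then*
$$\big|\mathbb E[A_{xy}A_{x'y'}\Phi\Psi]\big|\le3\|A-P\|_{\mathcal N,\mathcal M}.$$

*Proof.* Condition on $S$, $T$ and the part $T'$ of $y'$. The four nodes are then independent and uniform in their parts. Under either scheme, $P_{ST}=fg^T$ and $P_{ST'}=fg'^T$ with the same $f$. Antisymmetry gives $\mathbb E[f_xf_{x'}\Phi]=0$, so $\mathbb E[P_{xy}P_{x'y'}\Phi\Psi]=0$.

Let $e=\|(A-P)_{ST}\|_\square/(|S||T|)$, and define $e'$ likewise for $T'$. We claim that the conditional expectation of $A_{xy}A_{x'y'}\Phi\Psi$ is at most $e+2e'$ in absolute value. This is trivial if $e>1$. Otherwise, testing against the signs of $f$ and $g$ gives $\mathbb E|P_{xy}|\le1+e\le2$. Write
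$$A_{xy}A_{x'y'}-P_{xy}P_{x'y'}=(A-P)_{xy}A_{x'y'}+P_{xy}(A-P)_{x'y'}.$$
Fixing $x',y'$ bounds the contribution of the first term by $e$. Fixing $x,y$ bounds that of the second by $2e'$. Finally, $e$ and $e'$ both have mean $\|A-P\|_{\mathcal N,\mathcal M}$. ∎

### B.2 The Network

Put $t_0=2^{25}$, $t_r=2^{t_{r-1}}$ and $m_r=t_r^{10}$. Take a forest with levels $\Omega_0,\dots,\Omega_H$, where $|\Omega_r|=m_r$ and every element of $\Omega_{r-1}$ has $m_r/m_{r-1}$ children. The node set is $V=\Omega_H\times[\nu]$, where $\nu$ is arbitrary for now. For $x\in V$, let $x_r\in\Omega_r$ be its ancestor at level $r$.

Given signs $s(u,b)$ for $u\in\Omega_r$, $b\in\Omega_{r-1}$ and $1\le r\le H$, define
$$G_r(x,y)=s(x_r,y_{r-1})\,s(y_r,x_{r-1}).$$
For $g\in\{\pm1\}^H$, let
$$F(g)=\frac14+\frac1{16}\left(\sum_{r=1}^H2^{-r}g_r+\tanh\frac{g_1+\dots+g_H}{\sqrt H}\right)\in\left[\frac18,\frac38\right].$$
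Our weighted network is the symmetric matrix
$$W_{xy}=\tfrac12\mathbf 1\{x_0=y_0\}+F\big(G_1(x,y),\dots,G_H(x,y)\big).$$
For a quadruple of nodes, put
$$\zeta_0=\big(\mathbf 1\{x_0=y_0\},\mathbf 1\{x'_0=y'_0\}\big),\qquad\zeta_q=\big(G_q(x,y),G_q(x',y'),G_q(x',y)\big)\quad(q\ge1).$$
For $E,E'\subset V^2$, we abbreviate $\mathbf 1\{(x,x')\in E\}$ to $\mathbf 1_E$ and $\mathbf 1\{(y,y')\in E'\}$ to $\mathbf 1_{E'}$.

**Lemma 3.** *The signs can be chosen, independently of $\nu$, so that the following holds for every admissible quadruple, every $q\in[H]$ and all $E,E'\subset V^2$. Let $h$ be a function of $\zeta_0,\dots,\zeta_{q-1}$ with $|h|\le1$. Let $\chi$ be the product of a nonempty set of coordinates of $\zeta_q$. Suppose either that $\chi=G_q(x,y)$, or that $x_q\ne x'_q$ on $E$ and $y_q\ne y'_q$ on $E'$. Then*
$$\big|\mathbb E[\mathbf 1_E\mathbf 1_{E'}h\chi]\big|\le10^{-6}\,8^{-q}.$$

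*Proof.* We choose the signs of each level separately. Fix $q$, and put $t=t_{q-1}$ and $k=t^4$.

*Step 1: choice of signs.* A *configuration* consists of $k$ row pairs $(x_q^i,x_q'^i)$ and $k$ column pairs $(y_q^j,y_q'^j)$ of elements of $\Omega_q$. Call it *separated* if elements of different pairs always have different parents. Let $\chi_{ij}$ be the value of $\chi$ on the $i$-th row pair and the $j$-th column pair.

Choose the signs uniformly at random. In a separated configuration, different entries $\chi_{ij}$ involve disjoint sets of signs, so they are independent.

If $x_q^i\ne x_q'^i$ and $y_q^j\ne y_q'^j$, then $\chi_{ij}$ is uniform. Indeed, the sign $s(x_q,y_{q-1})$ occurs only in $G_q(x,y)$, the sign $s(y'_q,x'_{q-1})$ occurs only in $G_q(x',y')$, and $G_q(x',y)$ is a product of two distinct signs. If $\chi=G_q(x,y)$, then $\chi_{ij}$ is uniform without this condition.

Consider sets $I,I'\subset[k]$ whose pairs satisfy the hypothesis of the lemma. By Hoeffding's inequality, the bound
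$$\Big|\sum_{i\in I,\,j\in I'}\chi_{ij}\Big|\le k^2/t\tag{3}$$
fails with probability at most $2e^{-kt^2/2}$. There are at most $7\cdot4^km_q^{4k}=7\cdot4^k2^{40tk}$ choices of $\chi$, $I$, $I'$ and a separated configuration. Since $t\ge2^{25}$, some choice of signs satisfies (3) for all of them.

*Step 2: the case $h=1$.* Draw $k$ copies of $(x,x')$ and $k$ copies of $(y,y')$, all independent. Their ancestors at level $q$ fail to be separated with probability at most $8k^2/m_{q-1}\le1/t$. Let $I$ and $I'$ index the copies that lie in $E$ and $E'$. Taking expectations of $k^{-2}\sum_{I\times I'}\chi_{ij}$ and using (3), we obtain
$$\big|\mathbb E[\mathbf 1_E\mathbf 1_{E'}\chi]\big|\le2/t_{q-1}.\tag{4}$$

*Step 3: general $h$.* If $q=1$, then $h$ is constant outside an event of probability at most $2/m_0$. This gives the bound $2/t_0+4/m_0\le10^{-6}/8$.

If $q\ge2$, fix the ancestors of the four nodes at level $q-2$. They determine $\zeta_0,\dots,\zeta_{q-2}$. Each of the six signs in $\zeta_{q-1}$ then depends only on $(x,x')$ or only on $(y,y')$. So $E\times E'$ splits into at most $64m_{q-2}^4$ product sets on which $h$ is constant. Applying (4) to each gives the bound $128\,t_{q-2}^{40}\,2^{-t_{q-2}}$. This is below $10^{-6}8^{-q}$, because $t_{q-2}\ge2^{23+q}$. ∎

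Fix such signs. For $r\in[H]$, define
$$\tau_r=\tfrac1{20}\max(2^{-r},1/H),\qquad\Delta_r=\tfrac12\big(G_r(x,y)-G_r(x',y)\big),$$
$$I_r(E,E')=\mathbb E\big[\mathbf 1_E\mathbf 1_{E'}W_{xy}W_{x'y'}\Delta_r\big].$$

**Lemma 4.** *Take an admissible quadruple. Suppose that $x_r\ne x'_r$ on $E$ and $y_r\ne y'_r$ on $E'$. If $\alpha=\mathbb E\mathbf 1_E$ and $\alpha'=\mathbb E\mathbf 1_{E'}$ are both at least $\tau_r$, then*
$$I_r(E,E')\ge c_1\,\alpha\alpha'H^{-1/2}$$
*for an absolute constant $c_1>0$.*

*Proof.* The product $W_{xy}W_{x'y'}\Delta_r$ is a function $\Gamma(\zeta_0,\dots,\zeta_H)$ with $|\Gamma|\le1$. Let $\Gamma_q$ be its average over uniform $\zeta_{q+1},\dots,\zeta_H\in\{\pm1\}^3$. By Fourier expansion in $\zeta_q$, the difference $\Gamma_q-\Gamma_{q-1}$ is a sum of seven terms $h\chi$ as in Lemma 3. Nodes that differ at level $r$ differ at every later level, so that lemma applies for all $q\ge r$. Summing over these $q$,
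$$I_r(E,E')\ge\mathbb E[\mathbf 1_E\mathbf 1_{E'}\Gamma_{r-1}]-8\cdot10^{-6}\,8^{-r}.\tag{5}$$

The factor $W_{xy}$ uses only first coordinates of the $\zeta_q$, and $W_{x'y'}$ uses only second coordinates. Also $\Delta_r=(\zeta_{r,1}-\zeta_{r,3})/2$. Hence $\Gamma_{r-1}=BD/2$. Here $B\ge1/8$ is an average of values of $W_{x'y'}$, and $D$ is the average of $g_rF(g)$ over $g_r,\dots,g_H$, with $g_q=G_q(x,y)$ for $q<r$.

Put $\Sigma=\sum_{q<r}G_q(x,y)$, and let $R$ be a sum of $H-r$ independent uniform signs. Then
$$16D=2^{-r}+\frac12\,\mathbb E_R\left[\tanh\frac{\Sigma+R+1}{\sqrt H}-\tanh\frac{\Sigma+R-1}{\sqrt H}\right].$$
The bracket is nonnegative, and $\mathbb P(|R|\le2\sqrt H)\ge3/4$. With $c_0=\frac34\operatorname{sech}^2(5)$, it follows that
$$\Gamma_{r-1}\ge2^{-8}\Big(2^{-r}+c_0H^{-1/2}\,\mathbf 1\{|\Sigma|\le2\sqrt H\}\Big).\tag{6}$$
Since $\alpha\alpha'\ge4^{-r}/400$, the first term of (6) contributes at least $8^{-r}/102400$ to (5). This exceeds the error term there.

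It remains to control $\Sigma$. For $p<q$, Lemma 3 and the bound $\alpha\alpha'\ge1/(400H^2)$ give
$$\frac{\big|\mathbb E[\mathbf 1_E\mathbf 1_{E'}G_p(x,y)G_q(x,y)]\big|}{\alpha\alpha'}\le\min\big(1,\ 4\cdot10^{-4}H^28^{-q}\big)\le0.1\,H^{2/3}2^{-q},$$
where we used $\min(1,u)\le u^{1/3}$. Therefore
$$\mathbb E[\mathbf 1_E\mathbf 1_{E'}\Sigma^2]\le\alpha\alpha'\Big(H+0.2H^{2/3}\sum_qq2^{-q}\Big)\le2H\alpha\alpha'.$$
By Markov's inequality, $|\Sigma|\le2\sqrt H$ on at least half of the mass of $E\times E'$. The lemma follows with $c_1=2^{-9}c_0$. ∎

### B.3 The Level at Which a Community Separates

Let $\mathcal N$ be a partition of $V$ with at most $\operatorname{tow}(H)\le m_H/10$ parts. An element of the forest is *heavy* for a part $S$ if more than half of $S$ descends from it. Each level has at most one heavy element for $S$, and ancestors of heavy elements are heavy.

Among pairs $(x,x')$ in a common part $S$, define the disjoint symmetric sets
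$$E_0=\{x_0\ne x'_0\},\qquad E_r=\{x_{r-1}=x'_{r-1}\text{ is heavy for }S,\ x_r\ne x'_r\}\quad(1\le r\le H).$$
Let $\alpha_r$ be the probability of $E_r$ when $(x,x')$ is drawn as in B.1. We claim that
$$\sum_{r=0}^H\alpha_r\ge0.4.\tag{7}$$

A part with a heavy element in $\Omega_H$ has fewer than $2|V|/m_H$ nodes, so such parts cover at most a fifth of $V$. In any other part, assign to each node its first ancestor, starting from level 0, that is not heavy. No element is assigned to more than half of the part. So $x$ and $x'$ receive different elements with probability at least $1/2$. In that event they separate at some level and all their common ancestors are heavy, so the pair lies in some $E_r$. This proves (7).

Let $J=\{r\ge1:\alpha_r\ge\tau_r\}$. Since $\sum_r\tau_r\le0.1$, (7) gives
$$\alpha_0\ge0.1\qquad\text{or}\qquad\sum_{r\in J}\alpha_r\ge0.2.\tag{8}$$

### B.4 Proofs of Theorems 2(ii) and 3

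Let $P$ have at most $\operatorname{tow}(H)$ communities on each side, and put $\delta=\|W-P\|_{\mathcal N,\mathcal M}$. We use scheme (a) for a PABM and scheme (b) for a DC-ScBM.

*Separation at level 0.* Suppose that $\alpha_0\ge0.1$ for $\mathcal N$. Some $a\ne a'$ in $\Omega_0$ then satisfy $\mathbb P\{(x_0,x'_0)=(a,a')\}\ge0.1/m_0^2$. The same bound holds for $(y_0,y'_0)$ under either scheme. Take
$$\Phi=\mathbf 1\{(x_0,x'_0)=(a,a')\}-\mathbf 1\{(x_0,x'_0)=(a',a)\},\qquad\Psi=\mathbf 1\{(y_0,y'_0)=(a,a')\}.$$
The product $W_{xy}W_{x'y'}$ is at least $(5/8)^2$ where $\Phi\Psi=1$, and at most $(3/8)^2$ where $\Phi\Psi=-1$. These two events are equally likely. Lemma 2 gives $3\delta\ge\frac14(0.1/m_0^2)^2$, an absolute constant, which suffices for both theorems.

Transposition treats the case where $\alpha_0\ge0.1$ for $\mathcal M$. We may therefore assume the second alternative of (8) for both partitions.

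*A factorization.* Let $r\ge1$. Suppose that, on $E'$, the element $y_{r-1}$ is heavy for $T$. Let $a$ and $b$ be the heavy elements of $S$ and $T$ at level $r-1$, and put
$$\Phi_r=\mathbf 1_{E_r}\,\frac{s(x_r,b)-s(x'_r,b)}2,\qquad\Psi_r=\mathbf 1_{E'}\,s(y_r,a).$$
If $a$ or $b$ does not exist, set both functions to zero. Then $\Phi_r$ is antisymmetric, and
$$\Phi_r\Psi_r=\mathbf 1_{E_r}\mathbf 1_{E'}\Delta_r.\tag{9}$$

*The PABM.* Here $\mathcal N=\mathcal M$. For each $r\in J$, use (9) with $E'=E_r$. The sets $E_r$ are disjoint. So for any signs $\xi_r$, the sums $\sum_{r\in J}\xi_r\Phi_r$ and $\sum_{r\in J}\xi_r\Psi_r$ are bounded by one. Apply Lemma 2 to them and average over uniform $\xi$, which removes the cross terms. By Lemma 4, Cauchy–Schwarz and (8),
$$3\delta\ge\sum_{r\in J}I_r(E_r,E_r)\ge\frac{c_1}{\sqrt H}\sum_{r\in J}\alpha_r^2\ge0.04\,c_1H^{-3/2}.$$

*The DC-ScBM.* Let $\ell$ be the first level at which $\sum_{r\in J,\,r\le\ell}\alpha_r\ge0.1$ for one of the two partitions. After transposing if necessary, this partition is $\mathcal N$. From now on $E_r$ and $J$ refer to $\mathcal N$.

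By (8) and the minimality of $\ell$, the levels $r\ge\ell$ of $\mathcal M$ carry mass at least $0.1$. Hence $y_{\ell-1}$ is heavy for $T$ with probability at least $0.1$. Under scheme (b), the set
$$E'=\{y_{\ell-1}\text{ is heavy for }T,\ y_0\ne y'_0\}$$
therefore has probability at least $0.05\ge\tau_r$.

By (9) and Lemma 2, $I_\ell(E_\ell,E')\le3\delta$. For $r<\ell$, on $E'$ both $y_r$ and $y_{r-1}$ are heavy for $T$, so $\Delta_r$ depends on $y$ only through $T$. All these levels can thus be tested at once, with
$$\Phi=\sum_{r\in J,\,r<\ell}\mathbf 1_{E_r}\Delta_r,\qquad\Psi=\mathbf 1_{E'}.$$
Here $\Delta_r$ is evaluated at the heavy elements of $T$, and $\Phi=0$ if $T$ has none at level $\ell-1$. A second application of Lemma 2, followed by Lemma 4, gives
$$6\delta\ge\sum_{r\in J,\,r\le\ell}I_r(E_r,E')\ge0.005\,c_1H^{-1/2}.$$

*Passing to a simple graph.* Join each pair of distinct nodes $x,y$ independently with probability $W_{xy}$, and let $A$ be the adjacency matrix. Apply Lemma 1 to the two strict triangles of $A-W$; the diagonal contributes at most $1/|V|$. As $\nu\to\infty$, the maximum of $\|A-W\|_{\mathcal N,\mathcal M}$ over partitions with at most $\operatorname{tow}(H)$ parts tends to zero in probability. Both lower bounds therefore hold for some simple graph, with the constants halved.

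Finally, choosing $H$ to be a small constant multiple of $\varepsilon^{-2/3}$ or of $\varepsilon^{-2}$ gives the stated tower heights. ∎

## Appendix C. Lower Bounds in Theorems 1 and 4

Let $\varepsilon$ be small and put $d=\lfloor(200\varepsilon)^{-2}\rfloor$, so that $\varepsilon d\le\sqrt d/200$. Index rows and columns by $\{\pm1\}^d$, and put
$$Z_{xy}=x\cdot y,\qquad A_{xy}=\tfrac34+\tfrac14\operatorname{sign}(x\cdot y).$$
This is the matrix of the gap-Hamming problem (see Chakrabarti and Regev, 2012). All its row and column means equal $3/4$.

By the fourth moment bound, $\langle A,Z\rangle=\frac14\mathbb E|x\cdot y|\ge\frac14\sqrt{d/3}\ge\sqrt d/7$. Since $Z$ is a sum of $d$ outer products of sign vectors,
$$\|A-P\|_\circ\le12\varepsilon\quad\Longrightarrow\quad\langle P,Z\rangle\ge\sqrt d/7-12\varepsilon d\ge0.08\sqrt d.\tag{10}$$
Below, $P$ is a TNPM with at most $K$ communities on each side.

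**Lemma 5.** $\langle P,Z\rangle\le\|P\|_2\sqrt{16+20\log K}$.

*Proof.* For a part $S$ of measure $p_S$, let $C_S=\mathbb E[xx^T\mid x\in S]$. Let $D_S$ be the positive part of $C_S-4I$, and let $\Pi$ project onto its range, of dimension $j$. For a standard Gaussian vector $\gamma$,
$$\mathbb Ee^{|\Pi x|^2/4}=\mathbb Ee^{x\cdot\Pi\gamma/\sqrt2}\le\mathbb Ee^{|\Pi\gamma|^2/4}=2^{j/2}.$$
Jensen's inequality on $S$ gives $\operatorname{tr}(\Pi C_S)\le4\log(2^{j/2}/p_S)$. Hence $\operatorname{tr}D_S=\operatorname{tr}(\Pi C_S)-4j\le4\log(1/p_S)$.

With uniform measures on $S$ and $T$, the squared operator norm of $Z_{ST}$ is
$$\|C_T^{1/2}C_SC_T^{1/2}\|\le4\|C_T\|+\operatorname{tr}(D_SC_T)\le16+4\operatorname{tr}D_T+\operatorname{tr}(D_SC_T).$$
Since $\sum_Tp_TC_T=I$, the average of the right side with weights $p_Sp_T$ is at most $16+20\log K$. On each block $P$ has rank at most one, so its inner product with $Z_{ST}$ is at most its $L^2$ norm times this operator norm. Cauchy–Schwarz over the blocks completes the proof. ∎

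*Popularities in $[0,1]$.* Here $\|P\|_2\le1$. By (10) and Lemma 5, global error at most $\varepsilon$ forces $\log K$ to be at least a constant multiple of $\varepsilon^{-2}$.

*Theorem 1(ii).* Suppose that some TNPM with real popularities has blockwise error at most $\varepsilon$. On each of its blocks, let $u$, $v$ and $w\ge1/2$ be the row means, the column means and the overall mean of $A$. Put $P_{ST}=uv^T/w$, so that $0\le P\le2$. For sign vectors $\phi,\psi$, expanding under scheme (a) gives
$$\langle A-P,\phi\psi^T\rangle=4\,\mathbb E\left[A_{xy}A_{x'y'}\,\frac{\phi_x-\phi_{x'}}{4w}\,\psi_y\right].$$
By Lemma 2, applied to the original fit, this is at most $12\varepsilon$. Now (10) and Lemma 5 give the lower bound. The upper bound is Theorem 1(i) with $L=1$.

*Nonnegative popularities.* Suppose that $\|A-P\|_\circ\le\varepsilon$. The mean $w$ of $P$ is within $\varepsilon$ of $3/4$, so $w\in[1/2,1]$. Draw $(x,y)$ with probability proportional to $P_{xy}$, and let $\beta$ be its block. Given $\beta$, the nodes $x$ and $y$ are independent. Thus
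$$\langle P,Z\rangle=w\,\mathbb E\big[\mathbb E[x\mid\beta]\cdot\mathbb E[y\mid\beta]\big]\le\tfrac12\mathbb E\big|\mathbb E[x\mid\beta]\big|^2+\tfrac12\mathbb E\big|\mathbb E[y\mid\beta]\big|^2.$$

By subadditivity of entropy and Pinsker's inequality, a law on the cube with mean $\mu$ has entropy at most $d\log2-|\mu|^2/2$. Conditioning on $\beta$ lowers entropy by at most $2\log K$. Let $\rho$ be the density of $x$ with respect to the uniform law $U$. Then
$$\tfrac12\mathbb E\big|\mathbb E[x\mid\beta]\big|^2\le\mathbb E_U[\rho\log\rho]+2\log K.$$

The row means of $P$ are $w\rho$, so $\mathbb E_U|w\rho-3/4|\le\varepsilon$. This yields $\mathbb E_U(\rho-1)_+\le2\varepsilon$. Since $\rho\le2^d$, we have $\rho\log\rho\le(1+d)(\rho-1)_+$, and so $\mathbb E_U[\rho\log\rho]\le4\varepsilon d$. The same holds for $y$. With (10),
$$0.08\sqrt d\le8\varepsilon d+4\log K.$$
Hence $\log K\ge0.01\sqrt d$, which is of order $1/\varepsilon$.

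*Real popularities.* Take instead $A=I_n$ with $n=\lfloor1/(3\varepsilon)\rfloor$. Since $\operatorname{rank}P\le K^2$, a vertex $\psi$ of the polytope $\ker P\cap[-1,1]^n$ has at least $n-K^2$ coordinates equal to $\pm1$. Therefore
$$n-K^2\le\|(I_n-P)\psi\|_1\le\varepsilon n^2\le n/3.$$
So $K^2\ge2n/3$, which completes the proof of Theorem 4. ∎
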